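# Separation of Quantization and Control in Markov Decision Processes: A Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to design a policy with finitely many levels is to quantize an optimal policy for the state distribution that this policy generates. Such a design ignores the effect of the quantization errors on the state. We determine when this effect matters, for discounted and average cost. The action space is a compact subset of $\mathbb R^d$, and missing the optimal action by $u$ is assumed to cost order $u^r$, uniformly in the state. Suppose that the transition probability is Lipschitz in the action in total variation and, for average cost, that the model is uniformly ergodic. If the lower quantization dimension of the optimal action exceeds $d(1-1/r)$, then the control problem and the static quantization problem need asymptotically the same number of levels. This threshold, which is $d/2$ in the quadratic case, is sharp. Below it the two problems can have different convergence exponents, in either direction, and we find all pairs of finite exponents that occur. We give the same classification for a scale of stronger continuity conditions, and for Wasserstein-Lipschitz models with a Lipschitz optimal policy and a stable optimal loop.

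**Index Terms.** Markov decision processes, quantization, separation principle, quantization dimension, stationary policies.

## I. Introduction

When a controller communicates with an actuator over a finite-rate channel, it is natural to use a stationary policy with a finite number $k$ of levels. Saldi, Linder, and Yüksel [1] showed that such policies are asymptotically optimal for a large class of Markov decision processes (MDPs). For Lipschitz models with actions in $\mathbb R^d$, they rounded the optimal action to a uniform net and obtained a loss of $O(k^{-1/d})$, with an extra logarithm for average cost. They also gave an example, in which the optimal action has a density, where this order cannot be improved. Asymptotic optimality under weak continuity is proved in [2], rates for state quantization in [3], and a second-order bound for scalar diffusions in [4].

These rates reflect the size of the space being discretized. The optimal action, however, may be concentrated on a surface or a fractal, and the levels should then be adapted to its distribution. The difficulty is that quantizing the policy changes this distribution. In this paper we ask whether one may ignore the change: *is the best quantized policy asymptotically as good as, and no better than, a static quantization of the best policy would predict?*

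The question does not arise in one-stage decision problems, whose high-resolution theory is studied in [5], [6]. In control, exact separation at a fixed rate fails even for linear Gaussian systems [7]. For nonlinear systems with variable-length codes, the required rate is characterized up to a logarithmic gap in [8]. The change of distribution caused by a policy's own errors is familiar in imitation learning [9], where action quantization is analyzed in [10]. To our knowledge, no earlier work identifies when this change affects the convergence exponent.

Let $s$ be the quantization dimension of the optimal action, and let $t$ be the corresponding dimension for the control problem. Assume that an action error $u$ costs order $u^r$. There are three main results.

(i) Under the total variation and ergodicity assumptions of [1], $s=t$ whenever either is at least $d(1-1/r)$. If the lower quantization dimension exceeds this value, the rates needed in the two problems differ by $o(1)$ bits.

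(ii) For Lipschitz models with a stable optimal loop, Lipschitz continuity in the Wasserstein distance of order $r$ forces $s=t$. For a smaller order, the two can differ at every $s\in(0,d)$.

(iii) In both settings we determine exactly which pairs $(s,t)\in(0,d]^2$ occur.

The threshold has a simple explanation when $r=2$. An error $u$ costs $u^2$, but it can move probability $u$ to states whose optimal actions fill the action space. This costs a further $uk^{-2/d}$. At $u=k^{-1/s}$, the second cost is the larger one exactly when $s<d/2$. A controller can also make errors on purpose, to move probability away from such states.

Section II formulates the problem. Sections III and IV treat total variation type and Wasserstein continuity, respectively. Section V shows that the resulting bounds are optimal, and Section VI concludes. Auxiliary results are proved in the Appendix.

## II. Markov Decision Processes

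Consider an MDP with Polish state space $\mathsf X$, action space $\mathsf A$, transition probability $p(\cdot|x,a)$, one-stage cost $c$, and fixed initial distribution $\mu$. We identify deterministic stationary policies with the set $\mathbb F$ of measurable maps $q:\mathsf X\to\mathsf A$, and put $Q_q(\cdot|x)=p(\cdot|x,q(x))$. The cost criteria are

$$w(q)=(1-\beta)E^q_\mu\sum_{n\ge0}\beta^nc(x_n,a_n)\quad(0<\beta<1),\qquad w(q)=\limsup_{T\to\infty}\frac1TE^q_\mu\sum_{n<T}c(x_n,a_n).$$

The second, the average cost, will be indicated by $\beta=1$. For $\beta<1$, let $\nu_q=(1-\beta)\sum_n\beta^n\mu Q_q^n$. For $\beta=1$, let $\nu_q$ be the invariant probability measure of $Q_q$. It will exist and be unique wherever it is used.

### A. Notation and Conventions

We write $\nu(h)=\int h\,d\nu$ and $\operatorname{osc}h=\sup h-\inf h$. The norm in $L^\gamma(\nu)$ is $\|\cdot\|_{\gamma,\nu}$, and we omit $\nu$ for random variables. The letter $C$ denotes positive constants that may depend on the model and on fixed exponents, but not on policies, numbers of levels, or accuracies. The symbol $\asymp$ means equality up to such constants. We set $1/0=\infty$.

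### B. Problem Formulation

The following assumptions hold throughout.

- **(a)** $\mathsf A\subset\mathbb R^d$ is compact, and $c$ is bounded and measurable.
- **(b)** There are $f\in\mathbb F$, a bounded measurable $V$, a number $\varrho$ (zero if $\beta<1$), and constants $r\ge1$ and $0<K_1\le K_2$ such that
$$g(x,a):=c(x,a)+\beta\int V(y)\,p(dy|x,a)-V(x)-\varrho$$
satisfies $K_1|a-f(x)|^r\le g(x,a)\le K_2|a-f(x)|^r$ for all $x,a$.

Thus $V$ solves the optimality equation, and $g$ is the usual discrepancy function [12]. The case $r=2$ describes a uniformly nondegenerate smooth minimum. The cost $|x-a|$ of [1, Example 4] has $r=1$.

Write $g_q(x)=g(x,q(x))$. Summing $g$ along a trajectory shows that $f$ is optimal and that the loss $L(q):=w(q)-w(f)$ is

$$L(q)=\nu_q(g_q)\quad(\beta<1),\qquad L(q)=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mu Q_q^n(g_q)\quad(\beta=1).\tag{1}$$

Let $\mathcal Q_k$ be the set of $q\in\mathbb F$ with at most $k$ values, called levels. Define

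$$\Delta_k=\inf_{q\in\mathcal Q_k}L(q),\qquad D_k=\inf_{q\in\mathcal Q_k}\nu_f(g_q).$$

The first is the least loss of a $k$-level policy. The second is a static quantization problem, in which the state distribution is frozen at $\nu_f$. The numbers of levels needed for accuracy $\varepsilon$ are

$$N(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\},\qquad N_0(\varepsilon)=\min\{k:D_k\le\varepsilon\}.$$

**Definition 1.** The *static dimension* and the *control dimension* are

$$s=\inf\{\sigma>0:D_k=O(k^{-r/\sigma})\},\qquad t=\inf\{\sigma>0:\Delta_k=O(k^{-r/\sigma})\}.$$

By (b), $s$ is the upper quantization dimension of order $r$ [11] of the optimal action $f(x)$, where $x\sim\nu_f$. As in [1], fix nets $\Lambda_m\subset\mathsf A$ with at most $m$ points and $\operatorname{dist}(a,\Lambda_m)\le Cm^{-1/d}$ on $\mathsf A$. Rounding $f$ to these nets shows that $s,t\le d$.

We consider two problems.

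- **(P1)** Find conditions under which $N(\varepsilon)/N_0(\varepsilon)\to1$ as $\varepsilon\to0$.
- **(P2)** Determine which pairs $(s,t)$ can occur.

The answers depend on a continuity index $\gamma\in[1,r]$. We write

$$\theta=\gamma/r,\qquad d_c=(1-\theta)d.$$

## III. Separation Above the Critical Dimension

For probability measures $P,P'$ with densities $\varphi,\varphi'$ relative to a common measure, the Matusita distance is

$$H_\gamma(P,P')=\Big(\int|\varphi^{1/\gamma}-\varphi'^{1/\gamma}|^\gamma\Big)^{1/\gamma}.$$

In this section we impose the following assumptions.

- **(h$_\gamma$)** $H_\gamma\big(p(\cdot|x,a),p(\cdot|x,a')\big)\le K|a-a'|$ for all $x,a,a'$.
- **(l)** If $\beta=1$, there is $\kappa<1$ such that every $Q_q$ has an invariant probability measure $\nu_q$ with $\|Q^n_q(\cdot|x)-\nu_q\|_{TV}\le C\kappa^n$ for all $x$ and $n$.

Assumptions (h$_1$) and (l) are assumptions (k) and (l) of [1]. Under (l), the identity $L(q)=\nu_q(g_q)$ holds for both criteria.

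**Remark 1.** If $1\le\gamma'<\gamma$, then (h$_\gamma$) implies (h$_{\gamma'}$). To see this, put $b=\gamma/\gamma'$ and apply $|y^b-z^b|\le b\max(y,z)^{b-1}|y-z|$ with $y=\varphi^{1/\gamma}$ and $z=\varphi'^{1/\gamma}$. Hölder's inequality then gives $H_{\gamma'}\le CH_\gamma$.

**Theorem 1.** Suppose (a), (b), (h$_\gamma$), and (l) hold, with $1\le\gamma\le r$.

(i) Either $s=t$, or

$$\frac1t\ge\frac1d+\frac\theta s\qquad\text{and}\qquad\frac1s\ge\frac1d+\frac\theta t.\tag{2}$$

In particular, $s=t$ whenever $\max(s,t)\ge d_c$.

(ii) If $D_k\ge C^{-1}k^{-r/\sigma}$ for some $\sigma>d_c$ and all $k$, then $N(\varepsilon)/N_0(\varepsilon)\to1$ as $\varepsilon\to0$.

The hypothesis in (ii) says that the lower quantization dimension of the optimal action exceeds $d_c$. It requires neither a density nor any regularity of the sequence $D_k$.

### A. Comparison of the Two Problems

The following perturbation bound is proved in Appendix A. For $\gamma=1$ the argument is classical; see [13].

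**Proposition 1.** Suppose (h$_\gamma$) and (l) hold, where $\gamma=1$ or $1<\gamma<r$. For $q,q'\in\mathbb F$ and bounded measurable $h\ge0$,

$$\big|\nu_q(h)^{1/\gamma}-\nu_{q'}(h)^{1/\gamma}\big|\le C(\sup h)^{1/\gamma}\,\|q-q'\|_{r,\nu_q}.$$

We make $\sup h$ small by adding a net to the codebook. Reserving a few levels for a net is a standard device in static quantization [11], [6].

**Proposition 2.** Under (a), (b), and the assumptions of Proposition 1, for all $k,m\ge1$,

$$\Delta_{k+m}^{1/\gamma}\le D_k^{1/\gamma}+Cm^{-1/(\theta d)}D_k^{1/r},\qquad D_{k+m}^{1/\gamma}\le\Delta_k^{1/\gamma}+Cm^{-1/(\theta d)}\Delta_k^{1/r}.\tag{3}$$

*Proof.* Given $q\in\mathcal Q_k$, let $\hat q(x)$ minimize $g(x,\cdot)$ over $q(\mathsf X)\cup\Lambda_m$, with ties broken in a fixed order. Then $\hat q\in\mathcal Q_{k+m}$, and $h:=g_{\hat q}$ satisfies $h\le g_q$ and $h\le Cm^{-r/d}$.

Apply Proposition 1 to the pair $(f,\hat q)$. Since $K_1|\hat q-f|^r\le h$, we get

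$$L(\hat q)^{1/\gamma}\le\nu_f(g_q)^{1/\gamma}+Cm^{-1/(\theta d)}\nu_f(g_q)^{1/r}.$$

Now apply it to the pair $(q,f)$, with the same $h$. Since $K_1|q-f|^r\le g_q$, we get

$$\nu_f(g_{\hat q})^{1/\gamma}\le L(q)^{1/\gamma}+Cm^{-1/(\theta d)}L(q)^{1/r}.$$

Taking infima over $q$ gives (3). ∎

### B. Asymptotic Equality of the Rates

To pass from losses to numbers of levels we need two lemmas, proved in Appendix B. The first surrounds each level by a logarithmic grid, as is done around an equilibrium in [15].

**Lemma 1.** For every nonempty finite $\Gamma\subset\mathsf A$, $\eta\in(0,1]$, and $\rho\in(0,1/2]$, there is a set $\Gamma^{\eta,\rho}$ with $\Gamma\subset\Gamma^{\eta,\rho}\subset\mathsf A$ and at most $C|\Gamma|\eta^{-d}\log(1/\rho)$ points such that

$$\operatorname{dist}(a,\Gamma^{\eta,\rho})\le\max\{\rho,\ \eta\operatorname{dist}(a,\Gamma)\}\qquad\text{for all }a\in\mathsf A.$$

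**Lemma 2.** Under (a) and (b), for $\varepsilon\in(0,1/2]$ and $\delta>0$,

$$N_0(\varepsilon)\le1+e^{C\delta\log(1/\varepsilon)}N_0\big((1+\delta)\varepsilon\big).$$

*Proof of Theorem 1.* Suppose first that $\gamma=1$ or $\gamma<r$.

(i) Taking $m=k$ in (3) gives $\Delta_{2k}\le C(D_k+k^{-r/d}D_k^\theta)$. Hence

$$\frac1t\ge\min\Big\{\frac1s,\ \frac1d+\frac\theta s\Big\},$$

and the same holds with $s$ and $t$ exchanged. If $s<t$, it follows that

$$\frac1s>\frac1t\ge\frac1d+\frac\theta s>\frac1d+\frac\theta t.$$

This gives (2) and $t<d_c$. The case $t<s$ is symmetric.

(ii) For small $\varepsilon$, put $\delta=(\log(1/\varepsilon))^{-2}$ and $m=\lceil C'\delta^{-\theta d}\varepsilon^{-d_c/r}\rceil$. If the constant $C'$ is large enough, then

$$z^{1/\gamma}+Cm^{-1/(\theta d)}z^{1/r}\le\big((1+\delta)z\big)^{1/\gamma}\qquad\text{for }\varepsilon/2\le z\le\varepsilon.$$

The left side is increasing in $z$, so (3) yields

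$$N_0\big((1+\delta)\varepsilon\big)-m\le N(\varepsilon)\le N_0\big(\varepsilon/(1+\delta)\big)+m.$$

The hypothesis gives $N_0(\varepsilon)\ge C^{-1}\varepsilon^{-\sigma/r}$, so $m=o(N_0(\varepsilon))$. Since $\delta\log(1/\varepsilon)\to0$, Lemma 2 shows that both values of $N_0$ in the display are $(1+o(1))N_0(\varepsilon)$.

Finally, if $\gamma=r>1$, use Remark 1 and apply the above with $\gamma'<r$ sufficiently close to $r$. ∎

The proof also gives a design. One takes a nearly optimal static quantizer, adds a uniform net containing a vanishing fraction of the levels, and acts greedily with respect to $g$.

**Example 1.** Let $x_{n+1}=F(x_n,a_n)+v_n$, as in [1], where $F$ is Lipschitz in $a$ uniformly in $x$ and the i.i.d. noise has density $\varphi$. Then (h$_\gamma$) holds whenever $\varphi^{1/\gamma}$ has a weak gradient in $L^\gamma$. For $\gamma=2$ this means finite Fisher information, and for nondegenerate Gaussian noise it holds for every $\gamma$. In the Gaussian case, under (a), (b), and (l), we may therefore take $d_c=0$.

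## IV. Wasserstein Continuous Transition Probabilities

Assumption (h$_\gamma$) typically fails for deterministic systems and for systems with additive discrete noise. To cover these, let $W_\gamma$ denote the Wasserstein distance of order $\gamma$. In this section we replace both (h$_\gamma$) and (l) by the following.

- **(w$_\gamma$)** The metric $d_{\mathsf X}$ is bounded, $f$ is Lipschitz, and there is $\lambda>0$ with $\beta\lambda^\gamma<1$ such that, for all $x,x',a,a'$ and $n\ge0$,
$$W_\gamma\big(p(\cdot|x,a),p(\cdot|x,a')\big)\le K|a-a'|,\qquad W_\gamma\big(Q_f^n(\cdot|x),Q_f^n(\cdot|x')\big)\le K\lambda^nd_{\mathsf X}(x,x').$$

Stability is required only of the optimal loop. If $\beta=1$, the contraction principle gives a unique $\nu_f$, and $W_\gamma(\mu Q_f^n,\nu_f)\to0$. The quantized loops need not have invariant measures.

**Theorem 2.** Suppose (a), (b), and (w$_\gamma$) hold, with $1\le\gamma\le r$. Then

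$$\frac{\theta d}{d-(1-\theta)s}\Big(\frac1s-\frac1d\Big)\ \le\ \frac1t-\frac1d\ \le\ \frac1\theta\Big(\frac1s-\frac1d\Big).\tag{4}$$

If $\gamma=r$, then $s=t$, and for $\varepsilon\le1/2$,

$$N_0(C\varepsilon)\le N(\varepsilon)\le CN_0(\varepsilon)\log(1/\varepsilon).\tag{5}$$

The proof uses the following coupling. It is derived in Appendix C by a standard Wasserstein perturbation argument; see [14].

**Proposition 3.** Under the assumptions of Theorem 2, there is $C_0\ge1$ with the following property. For every $q\in\mathbb F$ there are $\mathsf A$-valued random variables $Y,Y',Z$ such that $Y$ has the law of $f$ under $\nu_f$, the pair $(Y',Z)$ lies in the closure of $\{(f(x),q(x)):x\in\mathsf X\}$, and

$$K_1\|Y'-Z\|_r^r\le L(q)\le K_2\|Y'-Z\|_r^r,\qquad\|Y-Y'\|_\gamma\le C_0\|Y'-Z\|_\gamma.$$

*Proof of Theorem 2.*

*Step 1: from a policy to a static quantizer.* Let $q\in\mathcal Q_k$. Then $Z\in q(\mathsf X)$ and $\|Y-Z\|_\gamma\le CL(q)^{1/r}$. Moreover,

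$$\operatorname{dist}\big(Y,q(\mathsf X)\cup\Lambda_k\big)^r\le Ck^{-(r-\gamma)/d}|Y-Z|^\gamma.$$

Hence $D_{2k}\le Ck^{-(r-\gamma)/d}\Delta_k^\theta$, which gives the right inequality in (4). If $\gamma=r$, the net is unnecessary and $D_k\le C\Delta_k$. This gives the left inequality in (5).

*Step 2: containing the feedback of errors.* Let $\eta\le1/(2C_0)$, let $\Lambda\subset\mathsf A$ be a finite set containing $\Gamma^{\eta,\rho}$, and let $q(x)$ be a point of $\Lambda$ nearest to $f(x)$. Then

$$|Y'-Z|=\operatorname{dist}(Y',\Lambda)\le\rho+\eta\operatorname{dist}(Y,\Gamma)+\eta|Y-Y'|.$$

Taking norms and absorbing the last term gives

$$\|Y'-Z\|_\gamma\le2\rho+2\eta\|\operatorname{dist}(Y,\Gamma)\|_\gamma.\tag{6}$$

If $\gamma=r$, choose $\Gamma$ with at most $N_0(\varepsilon)$ points and $E\operatorname{dist}(Y,\Gamma)^r\le2\varepsilon/K_1$. Let $\eta$ be a small enough constant and $\rho=\eta\varepsilon^{1/r}$. Then (6) gives $L(q)\le\varepsilon$, which proves the right inequality in (5).

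*Step 3: a second scale.* The left inequality in (4) is trivial if $s=d$. Otherwise fix $\sigma\in(s,d)$. For each $j$ there is a set $\Gamma_j\supset\Lambda_j$ of at most $2j$ points with $\|\operatorname{dist}(Y,\Gamma_j)\|_r\le Cj^{-1/\sigma}$. For large $k$, put

$$\alpha=\frac{\theta d}{d-(1-\theta)\sigma}\in(0,1],\qquad n=\lceil k^\alpha\rceil,\qquad\rho=k^{-1/\sigma},$$

$$\Lambda=\Gamma_k^{\,1/(2C_0),\,\rho}\ \cup\ \Gamma_n^{\,(n/k)^{1/d},\,\rho}.$$

By Lemma 1, $|\Lambda|\le Ck\log k$. Let $q$ be as in Step 2. Applying (6) to the first part of $\Lambda$ gives $\|Y-Y'\|_\gamma\le C\rho$. Since $\Gamma_n\supset\Lambda_n$,

$$\operatorname{dist}(Y',\Gamma_n)\le\operatorname{dist}(Y,\Gamma_n)+\min\{|Y-Y'|,Cn^{-1/d}\}.$$

By the choice of $\alpha$, it follows that

$$\|\operatorname{dist}(Y',\Gamma_n)\|_r\le Cn^{-1/\sigma}+C\rho^\theta n^{-(1-\theta)/d}\le Cn^{-1/\sigma}.$$

The second part of $\Lambda$ now gives

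$$\|Y'-Z\|_r\le\rho+C(n/k)^{1/d}n^{-1/\sigma}\le Ck^{-1/d-\alpha(1/\sigma-1/d)}.$$

Thus $1/t-1/d\ge\alpha(1/\sigma-1/d)$. Letting $\sigma\downarrow s$ completes the proof. ∎

**Example 2.** Let $\mathsf X=[-4,4]$, $\mathsf A=[-1,1]$, and

$$x_{n+1}=x_n/2+a_n+v_n,\qquad c(x,a)=5x^2+12a^2,$$

where the $v_n$ are independent fair signs. For average cost, (b) holds with $V(x)=6x^2$, $\varrho=6$, and $g(x,a)=18(a+x/6)^2$. The optimal loop is $x_{n+1}=x_n/3+v_n$. Hence (w$_2$) holds, and $\nu_f$ is an affine image of the middle-thirds Cantor measure. It follows that $D_k\asymp k^{-2\log_23}$, and (5) gives

$$\Delta_k=k^{-2\log_23+o(1)}.$$

The exact exponent is about $3.17$, whereas the uniform net bound gives $2$.

## V. Optimality of the Bounds

We now show that Theorems 1 and 2 list all restrictions on positive dimensions $s$ and $t$. Call an MDP a *tracking model* if $\mathsf X=\mathsf A=[0,1]^d$, $c(x,a)=|x-a|^r$, and $p(\cdot|x,a)\ge\zeta/2$ for a fixed probability measure $\zeta$. Such a model satisfies (a) and (l), and it satisfies (b) with $f(x)=x$ and $g=c$.

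**Theorem 3.** Fix $d\ge1$, $1\le\gamma\le r$, and $\beta\in(0,1]$.

(i) Suppose $(s,t)\in(0,d]^2$ satisfies $s=t$ or (2). Then some tracking model satisfying (h$_\gamma$) has $D_k\asymp k^{-r/s}$ and $\Delta_k\asymp k^{-r/t}$.

(ii) Suppose $(s,t)\in(0,d]^2$ satisfies (4). Then some tracking model satisfying (w$_\gamma$) has these two rates.

(iii) For every $s\in(0,d_c]$, there are tracking models satisfying (h$_\gamma$) with $D_k\asymp\Delta_k\asymp k^{-r/s}$ and with $\limsup_{\varepsilon\to0}N(\varepsilon)/N_0(\varepsilon)$ arbitrarily small. With (w$_\gamma$) in place of (h$_\gamma$), the same holds for every $s\in(0,d)$.

For instance, let $d=4$, $r=2$, $\gamma=1$, and $D_k\asymp k^{-2}$. Under (h$_1$), the optimal loss can be of order $k^{-b}$ exactly for $3/2\le b\le3$. Part (iii) shows that Theorem 1(ii) fails at a positive critical dimension itself.

We use two families of models. Fix

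$$0<s<d,\qquad0<\chi\le r(1-s/d),\qquad0<\ell\le1,$$

and put $\omega=2^{-r(d/s-1)}$ and $u_m=\ell\omega^{m/\chi}$ for $m\ge0$.

Let $U$ be uniform on $[0,1)^d$. Let $[U]_n=2^{-n}\lfloor2^nU\rfloor$, which is uniform on the grid $G_n=2^{-n}\{0,\dots,2^n-1\}^d$. Let $J$ be an independent nonnegative integer with $P(J\ge m)=\omega^m$.

- **Model I (errors coarsen the state).** Let $\xi_m=[U]_{\min(J,m)}$ and $\zeta=\delta_0$.
- **Model II (errors blur the state).** Let $\xi_m=[U]_J$ if $J<m$, and $\xi_m=U$ otherwise. Let $\zeta$ be the $d$-fold product of the symmetric two-piece Cantor measure on $[0,1]$ with ratio $2^{-d/s}$.

Define probability measures $R_u$, $u\ge0$, as follows. Let $R_0$ be the law of $[U]_J$, and let $R_u$ be the law of $\xi_0$ for $u\ge u_0$. If $u=vu_m+(1-v)u_{m+1}$ with $v\in[0,1]$, let $R_u$ be the law of

$$B\xi_m+(1-B)\xi_{m+1}.$$

In the *W-version* of a model, $B=v$. In the *H-version*, $B$ is an independent Bernoulli variable with mean $\psi(v)=v^\gamma/(v^\gamma+(1-v)^\gamma)$. Finally, set

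$$p(\cdot|x,a)=\tfrac12\zeta+\tfrac12R_{|x-a|},\qquad\mu=\zeta.$$

The following proposition is proved in Appendix D.

**Proposition 4.** The H-versions satisfy (h$_\gamma$) if $\chi\ge\gamma$. The W-versions satisfy (w$_\gamma$) if

$$\chi\ge\chi_W:=\frac{\gamma(d-s)}{d-(1-\theta)s}.$$

In both versions, $D_k\asymp k^{-r/s}$ and $\Delta_k\asymp k^{-r/t}$, where

$$\frac1t=\frac r\chi\Big(\frac1s-\frac1d\Big)\quad\text{in Model I},\qquad\frac1t=\frac1d+\frac\chi{rs}\quad\text{in Model II}.\tag{7}$$

The numbers $D_k$ do not depend on $\ell$. In Model I, $\Delta_k\le C\ell^rk^{-r/t}$ with $C$ independent of $\ell$.

*Proof of Theorem 3.* For $s=t$, take i.i.d. states with the Cantor law of Model II, or with the uniform law if $s=d$. Then $\Delta_k=D_k\asymp k^{-r/s}$.

If $s\ne t$, each of (2) and (4) forces $s,t<d$. For $t<s$, use Model I with $\chi=rt(1/s-1/d)$. For $t>s$, use Model II with $\chi=rs(1/t-1/d)$. In both cases (7) holds and $0<\chi<r(1-s/d)$. Substitution shows that (2) implies $\chi\ge\gamma$, and that (4) implies $\chi\ge\chi_W$. This proves (i) and (ii).

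For (iii), use Model I with $\chi=r(1-s/d)$, so that $t=s$. We always have $\chi\ge\chi_W$, and $\chi\ge\gamma$ when $s\le d_c$. The last two assertions of Proposition 4 give $\limsup N/N_0\le C\ell^s$, with $C$ independent of $\ell$. ∎

**Remark 2.** The H-versions are continuous in total variation for every $\chi>0$. Hence every pair $(s,t)\in(0,d)^2$ occurs if one assumes only the setwise continuity used for the qualitative results of [1].

## VI. Conclusion

Under a uniform growth condition, we determined when the control problem with finitely many levels has the same asymptotics as static quantization of the optimal policy. With total variation type continuity, the two problems need asymptotically the same number of levels above a sharp critical dimension. Below that dimension, and under Wasserstein continuity, the possible pairs of exponents are exactly those given by Theorems 1 and 2.

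Assumption (b) requires a unique optimal action, and our actuators have no memory. It would be of interest to find the corresponding thresholds when optimal actions tie on a switching surface, or when the codebook may depend on past symbols.

## Appendix

### A. Proof of Proposition 1

Let $u\ge0$ be bounded. Since $P(u)^{1/\gamma}$ is the $L^\gamma$ norm of $(u\varphi)^{1/\gamma}$, Minkowski's inequality gives

$$|P(u)^{1/\gamma}-P'(u)^{1/\gamma}|\le(\sup u)^{1/\gamma}H_\gamma(P,P').$$

By concavity, adding a nonnegative constant to $u$ does not increase the left side. Applying the bound to $u-\inf u$ therefore replaces $\sup u$ by $\operatorname{osc}u$.

Put $e=|q-q'|$. By (h$_\gamma$) and Minkowski's inequality in $L^\gamma(\nu)$, every probability measure $\nu$ satisfies

$$|(\nu Q_qu)^{1/\gamma}-(\nu Q_{q'}u)^{1/\gamma}|\le K(\operatorname{osc}u)^{1/\gamma}\|e\|_{\gamma,\nu}.$$

Telescoping through the numbers $(\nu Q_q^jQ_{q'}^{n-j}h)^{1/\gamma}$ gives

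$$|(\nu Q_q^nh)^{1/\gamma}-(\nu Q_{q'}^nh)^{1/\gamma}|\le K\sum_{j<n}\big(\operatorname{osc}Q_{q'}^{n-1-j}h\big)^{1/\gamma}\|e\|_{\gamma,\nu Q_q^j}.\tag{8}$$

*Average cost.* Take $\nu=\nu_q$. By (l), $\operatorname{osc}Q_{q'}^ih\le C\kappa^i\sup h$. The right side of (8) is therefore at most $C(\sup h)^{1/\gamma}\|e\|_{\gamma,\nu_q}$. Let $n\to\infty$ and use $\gamma\le r$.

*Discounted cost.* Take $\nu=\mu$ and bound each oscillation by $\sup h$. Minkowski's inequality in $n$, with weights $(1-\beta)\beta^n$, gives

$$|\nu_q(h)^{1/\gamma}-\nu_{q'}(h)^{1/\gamma}|\le K(\sup h)^{1/\gamma}\sum_{j\ge0}\beta^{j/\gamma}\|e\|_{\gamma,\mu Q_q^j}.$$

If $\gamma=1$, the sum equals $(1-\beta)^{-1}\|e\|_{1,\nu_q}$. If $\gamma<r$, the inequality $(1-\beta)\beta^j\mu Q_q^j\le\nu_q$ bounds its $j$th term by

$$(1-\beta)^{-1/r}\beta^{j(1/\gamma-1/r)}\|e\|_{r,\nu_q},$$

which is summable. ∎

### B. Proofs of Lemmas 1 and 2

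*Lemma 1.* For each $b\in\Gamma$ and each $i\ge0$ with $2^i\rho\le\operatorname{diam}\mathsf A$, add to $\Gamma$ a maximal $\eta2^i\rho$-separated subset of $\{a\in\mathsf A:|a-b|\le2^{i+1}\rho\}$. By a volume comparison, each such subset has at most $C\eta^{-d}$ points. If $2^i\rho<\operatorname{dist}(a,\Gamma)\le2^{i+1}\rho$, then $a$ is within $\eta2^i\rho$ of an added point. ∎

*Lemma 2.* Write $h_\Gamma=\min_{a\in\Gamma}g(\cdot,a)$, so that $D_k=\inf_{|\Gamma|\le k}\nu_f(h_\Gamma)$. Suppose that $D_k\ge\varepsilon$ and $|\Gamma|\le k$. Let $\Gamma'=\Gamma^{\eta,\rho}$, where

$$K_2\eta^r=K_1/4,\qquad\rho=\min\{1/2,(\varepsilon/4K_2)^{1/r}\}.$$

By (b), $h_{\Gamma'}\le(h_\Gamma+\varepsilon)/4$. Hence

$$\tfrac12\nu_f(h_\Gamma)\le\nu_f(h_\Gamma-h_{\Gamma'})\le\sum_{a\in\Gamma'}\nu_f\big(h_\Gamma-h_{\Gamma\cup\{a\}}\big).$$

The sum has at most $Ck\log(1/\varepsilon)$ terms. Choosing the largest and taking the infimum over $\Gamma$ gives

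$$D_{k+1}\le D_k\exp\Big(-\frac1{Ck\log(1/\varepsilon)}\Big)\qquad\text{whenever }D_k\ge\varepsilon.$$

Let $k_1=N_0((1+\delta)\varepsilon)$ and $k_2=N_0(\varepsilon)-1$. There is nothing to prove unless $k_2>k_1$. In that case, iterating the last bound gives

$$\varepsilon<D_{k_2}\le(1+\delta)\varepsilon\exp\Big(-\frac{\log(k_2/k_1)}{C\log(1/\varepsilon)}\Big).$$

Thus $\log(k_2/k_1)\le C\delta\log(1/\varepsilon)$. ∎

### C. Proof of Proposition 3

We use the joint convexity of $W_\gamma^\gamma$ under arbitrary mixtures [16, Theorem 4.8]. Put $e=|q-f|$. Convexity and (w$_\gamma$) give

$$W_\gamma(\nu Q_q,\nu Q_f)\le K\|e\|_{\gamma,\nu},\qquad W_\gamma(\nu Q_f^n,\nu'Q_f^n)\le K\lambda^nW_\gamma(\nu,\nu').$$

Telescoping through the measures $\mu Q_q^jQ_f^{n-j}$, we obtain

$$W_\gamma(\mu Q_q^n,\mu Q_f^n)\le K^2\sum_{j<n}\lambda^{n-1-j}\|e\|_{\gamma,\mu Q_q^j}.$$

Since $\beta^{1/\gamma}\lambda<1$, Young's convolution inequality gives, for every $T$,

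$$\sum_{n<T}\beta^nW_\gamma(\mu Q_q^n,\mu Q_f^n)^\gamma\le C\sum_{n<T}\beta^n\mu Q_q^n(e^\gamma).$$

If $\beta<1$, convexity yields $W_\gamma(\nu_q,\nu_f)\le C\|e\|_{\gamma,\nu_q}$. Couple $x\sim\nu_f$ and $x'\sim\nu_q$ optimally, and put $(Y,Y',Z)=(f(x),f(x'),q(x'))$. The claims follow from (1), (b), and the Lipschitz property of $f$.

If $\beta=1$, put $\nu^T=T^{-1}\sum_{n<T}\mu Q_q^n$. In the same way,

$$W_\gamma(\nu^T,\nu_f)\le C\|e\|_{\gamma,\nu^T}+o(1)\qquad(T\to\infty).$$

Form the triple with $x'\sim\nu^T$. Choose a subsequence along which $\nu^T(g_q)\to L(q)$ and the laws of the triples converge weakly on the compact set $\mathsf A^3$. The limit has all the stated properties. ∎

### D. Proof of Proposition 4

*Continuity.* On $\{J<m\}$ we have $\xi_m=\xi_{m+1}=[U]_J$. On the complement, which has probability $\omega^m$, we have $|\xi_m-\xi_{m+1}|\le\sqrt d\,2^{-m}$. In particular, $R_u\to R_0$ in total variation as $u\to0$, and hence in $H_\gamma$ and $W_\gamma$. It therefore suffices to bound the Lipschitz constant uniformly over the intervals $[u_{m+1},u_m]$. On such an interval, $|v-v'|\le C\omega^{-m/\chi}|u-u'|$.

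In the H-version, the transition law is the sum of a fixed measure and two measures of mass $\omega^m/2$, weighted by $\psi(v)$ and $1-\psi(v)$. Both $\psi^{1/\gamma}$ and $(1-\psi)^{1/\gamma}$ are Lipschitz. Apply to the densities the inequality

$$\Big|\Big(\sum_iy_i\Big)^{1/\gamma}-\Big(\sum_iz_i\Big)^{1/\gamma}\Big|^\gamma\le\sum_i|y_i^{1/\gamma}-z_i^{1/\gamma}|^\gamma.$$

This bounds the $H_\gamma$ distance by $C\omega^{m/\gamma}|v-v'|$, which is at most $C|u-u'|$ if $\chi\ge\gamma$.

In the W-version, using the same $(U,J)$ for $u$ and $u'$ bounds the $W_\gamma$ distance by $C2^{-m}\omega^{m/\gamma}|v-v'|$. This is at most $C|u-u'|$ if

$$\frac1\chi\le\frac1\gamma+\frac s{r(d-s)},$$

that is, if $\chi\ge\chi_W$. The stability condition holds because $Q_f(\cdot|x)$ does not depend on $x$.

*The static problem.* For a policy $q$, write $e(x)=|x-q(x)|$. For both criteria,

$$L(q)=\nu_q(e^r),\qquad\nu_q=\Big(1-\frac\beta2\Big)\zeta+\frac\beta2\int R_{e(x)}\,\nu_q(dx).\tag{9}$$

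In particular, $\nu_f=(1-\beta/2)\zeta+(\beta/2)R_0$ does not depend on $\ell$.

The support of $\zeta$ is covered by $2^{nd}$ cubes of side $2^{-nd/s}$. Let $q^{(n)}$ be a nearest neighbor quantizer whose levels are the points of $G_n$ and one point of $\mathsf A$ from each cube. Its static distortion is at most

$$C2^{-nrd/s}+C\omega^n2^{-nr}\le C2^{-nrd/s}.$$

Thus $D_k\le Ck^{-r/s}$.

Conversely, let $q\in\mathcal Q_k$, and let $n(k)$ be the least $n$ with $2^{nd}\ge2k$. For $n=n(k)$, each level is at distance less than $2^{-n-1}$ from at most one point of $G_n$. Hence $e\ge2^{-n-1}$ on at least half of $G_n$, and

$$P(J=n)\,E\big[e([U]_n)^r\big]\ge C^{-1}\omega^n2^{-nr}\ge C^{-1}k^{-r/s}.\tag{10}$$

Therefore $D_k\asymp k^{-r/s}$.

*Model I.* Here $t\le s$ and $u_m=\ell2^{-md/t}\le2^{-m}$. Let $q(x)=x+(u_m,0,\dots,0)$ on $G_m$, and let $q(x)=q(0)$ elsewhere. Since $R_{u_m}$ is supported on $G_m$, the state stays in $G_m$ and the error always equals $u_m$. This policy has $2^{md}$ levels and loss $u_m^r$. Hence $\Delta_k\le C\ell^rk^{-r/t}$, with $C$ independent of $\ell$.

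For the converse, let $q\in\mathcal Q_k$ and $n=n(k)$. If $\nu_q(e>u_n)\ge1/2$, then

$$L(q)\ge u_n^r/2\ge C^{-1}k^{-r/t}.$$

Otherwise $\nu_q(e\le u_n)\ge1/2$. On $\{J=n\}$ we have $\xi_j=[U]_n$ for every $j\ge n$. So for $u\le u_n$, the measure $R_u$ dominates $P(J=n)$ times the law of $[U]_n$. Now (9) and (10) give

$$L(q)\ge C^{-1}k^{-r/s}\ge C^{-1}k^{-r/t}.$$

*Model II.* Here $t\ge s$. A ball of radius $\rho$ has $\zeta$-measure at most $C\rho^s$. Hence there is $b_0>0$ such that $\zeta(e\ge b_0k^{-1/s})\ge1/2$ for every $q\in\mathcal Q_k$. By (9), the same set has $\nu_q$-measure at least $1/4$.

Let $m$ be the least nonnegative integer with $u_m\le b_0k^{-1/s}$. Then $\omega^m\ge C^{-1}k^{-\chi/s}$. On $\{J\ge m\}$ we have $\xi_j=U$ for every $j\le m$, so $R_u\ge\omega^m\mathrm{Leb}$ for $u\ge u_m$. A second use of (9) gives $\nu_q\ge(\beta/8)\omega^m\mathrm{Leb}$. A volume comparison gives $\int e^r\,dx\ge C^{-1}k^{-r/d}$, and therefore

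$$L(q)\ge C^{-1}k^{-\chi/s-r/d}=C^{-1}k^{-r/t}.$$

For the upper bound, take $q=q^{(n)}$ and $k=2^{nd}$, so that $q\in\mathcal Q_{2k}$. Let $S=G_n\cup\operatorname{supp}\zeta$. We have $e\le Ck^{-1/s}$ on $S$, and $e\le Ck^{-1/d}$ everywhere.

For $u\le u_m$, the variable defining $R_u$ lies in $G_n$ on the event $\{J<\min(m,n)\}$. It follows that $R_u(S^c)\le\omega^n+Cu^\chi$ for all $u\ge0$. By (9),

$$\nu_q(S^c)\le\omega^n+Ck^{-\chi/s}+Ck^{-\chi/d}\nu_q(S^c).$$

Since $\chi\le r(1-s/d)$, we have $\omega^n\le k^{-\chi/s}$. For large $k$, this gives $\nu_q(S^c)\le Ck^{-\chi/s}$. Consequently,

$$L(q)\le Ck^{-r/s}+Ck^{-\chi/s-r/d}\le Ck^{-r/t}.\qquad∎$$
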